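\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{fact}{Fact}
\newtheorem{remark}{Remark}

\title{Fair Clustering with Two Colors in Three Dimensions:\\
Hardness Approaching $3$ for Large Exponents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In fair clustering, the input points are colored and every cluster must contain equally many points of each color. The goal is to minimize the $p$-norm of the distances from the points to their centers. B\"ohm, Fazzone, Leonardi and Schwiegelshohn showed that any $\alpha$-approximation for unconstrained clustering yields an $(\alpha+2)$-approximation for fair clustering, and asked whether a constant loss is necessary.

We show that, unless $\mathrm{P}=\mathrm{NP}$, the additive $2$ cannot be replaced by a smaller constant that is valid for all $p$, as long as the reduction stays in the space of the input. For every fixed finite $p>1$, fair clustering with two colors in $\mathbb{R}^3$ is NP-hard to approximate within $(1+\gamma(3^p-1))^{1/p}$, where $\gamma>0$ is an absolute constant. The unconstrained problem has a PTAS in this setting, and the best ratio for the fair problem is $3-\Theta(1/p)$. A lower bound of $3-O(1/p)$ persists for any fixed number of colors, with a constant additive violation of fairness, and with $(1+\gamma)k$ centers.
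\end{abstract}

\section{Introduction}

Center-based clustering is well understood in low dimension. For $k$-median, $k$-means and every other fixed power of the distances, local search comes arbitrarily close to the optimum~\cite{CKM19,FRS19}. Much less is known once the composition of the clusters is constrained.

The most basic such constraint is that of Chierichetti et al.~\cite{CKLV17}: there are two populations of equal size, and each must make up half of every cluster. B\"ohm, Fazzone, Leonardi and Schwiegelshohn~\cite{BFLS20} gave a reduction that handles any number of populations and a whole family of objectives, called $(k,p,q)$-clustering, in which one minimizes the $p$-norm of the $\ell_q$ distances to the centers. They cluster one color with an $\alpha$-approximation and attach the other colors by min-cost matchings. The result is an $(\alpha+2)$-approximation, and thus a $(3+\varepsilon)$-approximation for fixed $p$ in fixed dimension.

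As their main open problem, they asked whether fairness must cost a constant factor in the approximation guarantee. They also asked whether the fair problems have a PTAS in constant dimension, at least for two colors.

\subsection{Our Contribution}

We show that a loss is necessary, and that the loss incurred by~\cite{BFLS20} is the right one in the limit of large $p$.

\begin{theorem}[Informal, see Theorems~\ref{thm:main} and~\ref{thm:upper}]
Assume $\mathrm{P}\neq\mathrm{NP}$, and fix $1<p<\infty$ and any $q$. Let $\rho$ be the infimum of the polynomial time approximation ratios for fair $(k,p,q)$-clustering with two colors in $\mathbb{R}^3$. Then, for an absolute constant $\gamma>0$,
\[
1+\gamma\,(3^p-1)\;\le\;\rho^{\,p}\;\le\;1+\tfrac12\,(3^p-1).
\]
In particular, $\rho>1$ for every $p>1$, and $\rho=3-\Theta(1/p)$.
\end{theorem}

The lower bound is our main result. The upper bound comes from a closer analysis of the algorithm of~\cite{BFLS20}. Since $\alpha$ can be taken arbitrarily close to $1$ in $\mathbb{R}^3$, no reduction within this space can guarantee $\alpha+2-\varepsilon$ for all $p$ (Corollary~\ref{cor:reduction}). The case $p=q=2$ also rules out a PTAS for two-color fair $k$-means in $\mathbb{R}^3$.

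We then show that the usual relaxations do not help when $p$ is large (Theorem~\ref{thm:robust}). Hardness $3-O(1/p)$ holds for any fixed number of colors, even if the algorithm may violate fairness by an additive constant and open $(1+\gamma)k$ centers. Hence the constant $2$ in the bicriteria $(\alpha+2)$-approximation of Bera et al.~\cite{BCFN19} is optimal in the same sense.

Throughout, $k$ is part of the input. The constant $\gamma$ is small, and we make no claim for $p=1$ or $p=\infty$.

\subsection{Related work}

\paragraph{Hardness of Fair Clustering}
For three colors in general metrics, \cite{BFLS20} state hardness factors of $2$ for the center objective and $96/95$ for the median objective, with one cluster per point of a color. Neither exceeds the hardness of the unconstrained problem with general $k$. A factor of $3$ is known for the min-max problem of assigning points fairly to \emph{prescribed} centers~\cite{BGK19,BFLS20}. For two colors of equal size, that assignment problem is solvable by matching (see~\cite{SSS19}), so our hardness has to come from the choice of centers. Thejaswi~\cite{T26} proved a factor of $3$ for a different fair $k$-center problem, which constrains the colors of the centers.

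The closest result is due to Cheng, Mo, Song and Ding~\cite{CMSD26}. They study Euclidean $k$-means with any number of possibly overlapping groups, each with its own bounds. For fractional assignments in fixed dimension, they prove that the threshold is $3$ for the squared objective, with hardness already on the line. In our normalization this is $\sqrt3$. Their theorem separates fair from unconstrained $k$-means in that more general model. It does not cover disjoint colors of equal size, and it leaves open whether the additive $2$ is ever needed.

\paragraph{Geometric Reductions}
Chains of points that act as wires go back at least to Megiddo and Supowit~\cite{MS84}, and repeating a point to force a center onto it is standard. Powers $p>1$ make long jumps expensive, which allows gap-preserving drawings of graphs in $\mathbb{R}^3$. This was exploited for range assignment~\cite{CPS04} and for the traveling salesman problem~\cite{BNSWW10}. The graph problem that we draw is a form of point-to-point connection~\cite{LMS92}. What we add is a wire in which each missing center costs $3^p-1$, together with an inequality showing that no placement of centers does better.

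\subsection{Preliminaries and Problem Definition}

We write $[n]=\{1,\dots,n\}$. The input is a multiset $A\subset\mathbb{Z}^d$, listed point by point, in which each point has one of $\ell$ colors. A multiset is \emph{balanced} if all colors occur equally often in it. A \emph{$k$-clustering} partitions $A$ into at most $k$ nonempty clusters and gives each cluster $S$ a center $c_S\in\mathbb{R}^d$. It is \emph{fair} if all clusters are balanced. Its \emph{cost} is
\[
\sum_{S}\sum_{a\in S}\|a-c_S\|_q^p .
\]
As in~\cite{BFLS20}, the objective of $(k,p,q)$-clustering is the $p$-th root of the cost, and approximation ratios refer to this root. With two colors, red and blue, the \emph{surplus} of a multiset is its number of red points minus its number of blue points.

An instance of $3$-dimensional matching consists of disjoint sets $X,Y,Z$ of $\nu$ \emph{elements} each and a set of $m$ \emph{triples} from $X\times Y\times Z$. A matching is a set of disjoint triples.

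\begin{fact}[Petrank~\cite{P94}]\label{fact:3dm}
There is a constant $\delta\in(0,1)$ such that it is NP-hard to distinguish instances with a matching of size $\nu$ from instances in which every matching has size at most $(1-\delta)\nu$. This holds even if every element lies in at most three triples.
\end{fact}

\begin{fact}[Friggstad, Rezapour and Salavatipour~\cite{FRS19}]\label{fact:ptas}
For fixed $d$, $1\le p<\infty$ and $1\le q\le\infty$, unconstrained $(k,p,q)$-clustering in $\mathbb{R}^d$ has a PTAS.
\end{fact}

The result of~\cite{FRS19} is stated for doubling metrics with a finite set of candidate centers. The usual discretization gives the form above. As candidates, take the input points and, around each of them, a grid of radius $2^j$ and side $\varepsilon2^j/d$ for every scale $2^j$ between $\varepsilon$ and twice the diameter.

\section{Hardness of Approximating Fair $k$-Clustering}

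The formal statement of the lower bound is as follows.

\begin{theorem}\label{thm:main}
There is an absolute constant $\gamma\in(0,1)$ such that the following holds for all fixed $1<p<\infty$ and $1\le q\le\infty$. Given a balanced two-colored multiset $A\subset\mathbb{Z}^3$, an integer $k$ and a rational $\tau\ge1$, it is NP-hard to distinguish between two cases:
\begin{enumerate}
\item[(i)] $A$ has a fair $k$-clustering of cost at most $\tau$;
\item[(ii)] every fair clustering of $A$ with at most $(1+\gamma)k$ clusters costs more than $(1+\gamma(3^p-1))\,\tau$.
\end{enumerate}
\end{theorem}

The idea is easiest to see on a line. Force centers at $0$ and $4$ by placing many points of both colors there, and put a red point at $1$ and a blue point at $3$. If the two points go to their nearest centers, each pays $1$. Now suppose that fairness requires a unit of surplus to pass from left to right. With an additional center at $2$, the two points form a cluster and still pay $1$ each. Without it, the red point travels to $4$ and pays $3^p$.

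A long chain of such gaps behaves like an edge of a graph that must be bought, with centers, before it can carry surplus. We draw a bipartite graph with these chains as its edges, so that buying few enough edges is NP-hard.

\paragraph{The graph.}
Take an instance from Fact~\ref{fact:3dm}. We may assume that $\nu\le m\le3\nu$ and that $\nu$ exceeds any constant depending on $p$. Let $(V,E)$ be the bipartite graph that joins each triple to its three elements. Give the vertices \emph{supplies}: $b(u)=2$ for $u\in X$, $b(u)=-1$ for $u\in Y\cup Z$, and $0$ for the triples.

\begin{proposition}\label{prop:graph}
Suppose that every matching has size at most $(1-\delta)\nu$. If $F\subseteq E$ and every component of $(V,F)$ has total supply zero, then $|F|\ge(3+\delta/2)\nu$.
\end{proposition}

\begin{proof}
Consider a component with $a\ge1$ elements and $t$ triples. An element alone has nonzero supply, so $t\ge1$ and $a\le3t$. The component has at least $a+t-1$ edges.

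If $t=1$, the component contains all three elements of its triple, as no other nonempty selection from $2,-1,-1$ sums to zero. These components form a matching. At least $3\delta\nu$ elements therefore lie in components with $t\ge2$, and there $t-1\ge t/2\ge a/6$. Summing over the components gives $|F|\ge3\nu+3\delta\nu/6$.
\end{proof}

\paragraph{The point set.}
Fix an integer $c$ with $c(p-1)>3$, and let
\[
D=\nu^c,\qquad L=\nu^2D,\qquad P=8mL,\qquad W=(3\nu)^{\lceil p\rceil}P .
\]
Number the elements $u\in[3\nu]$ and the triples $t\in[m]$. The third coordinate of a point is its \emph{height}.

\begin{enumerate}
\item \emph{Rails.} Element $u$ has the rail $\{(uD,s,0):s\in[mD]\}$. Triple $t$ has the rail $\{(s,tD,4L):s\in[3\nu D]\}$. All these locations are \emph{hubs}.

\item \emph{Columns.} Each edge $ut\in E$ has the column $\{(uD,tD,z):0<z<4L\}$, a vertical segment that joins the rails of $u$ and $t$. Its locations at heights $4,8,\dots,4L-4$ are also hubs. They divide the column into $L$ \emph{gaps}.

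\item \emph{Ports.} Gap $j\in[L]$ of column $ut$ has a \emph{lower port} at height $4j-3$, a \emph{midpoint} at height $4j-2$, and an \emph{upper port} at height $4j-1$. If $u\in X$, put two red points on the lower port and two blue points on the upper port. Otherwise, put one blue point on the lower port and one red point on the upper port. Thus the lower port has surplus $b(u)$ and the upper port has surplus $-b(u)$.

\item \emph{Cells.} The \emph{cell} of a hub consists of the hub and any ports one unit directly above or below it. Put $W$ red and $W$ blue points on every hub. Then add at most two points to each rail hub, so that the cell of $(uD,1,0)$ has surplus $b(u)$ for every element $u$, and all other cells have surplus zero. Cells of column hubs need no correction, since their two ports cancel.
\end{enumerate}

The resulting multiset $A$ is balanced, because the supplies sum to zero. Its size is polynomial in $\nu$ for fixed $p$, and exactly $P$ of its points lie on ports. The number of hubs is $h=6\nu mD+3m(L-1)$. We set
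\[
k=h+3\nu L,\qquad \tau=(1+2/\nu)P,\qquad \gamma=\delta/120,\qquad \mu=3^p-1 .
\]
From $m\le3\nu$ we get
\begin{equation}\label{eq:sizes}
P\le24\nu L\qquad\text{and}\qquad k\le18L+12\nu L\le30\nu L .
\end{equation}

\paragraph{The cost of a single cluster.}
We will bound the cost of a cluster using only the heights of its points. Hubs have heights divisible by $4$, ports have odd heights, and midpoints have heights congruent to $2$ modulo $4$. The next proposition says that a cluster pays $1$ for each port point and $\mu$ for each midpoint that it spans. A center away from the hubs saves at most one payment of $\mu$.

\begin{proposition}\label{prop:line}
Let $S$ be a nonempty balanced two-colored multiset of integers, none congruent to $2$ modulo $4$. Suppose that each odd value occurs at most twice, and in one color only. Let $\pi$ be the number of odd members of $S$, and let $g$ be the number of integers congruent to $2$ modulo $4$ between $\min S$ and $\max S$. Then
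\[
\sum_{a\in S}|a-z|^p\;\ge\;
\begin{cases}
\pi+g\mu & \text{for every } z\in4\mathbb{Z},\\
\pi+(g-1)\mu & \text{for every } z\in\mathbb{R}.
\end{cases}
\]
\end{proposition}

\begin{proof}
Define the \emph{excess} of $a\in S$ as $|a-z|^p-1$ if $a$ is odd, and as $|a-z|^p$ otherwise. We must show that the total excess is at least $g\mu$ or $(g-1)\mu$, respectively.

Let $z\in4\mathbb{Z}$. Then no excess is negative. Of the $g$ integers in the statement, let $g_+$ lie above $z$ and $g_-$ below. If $g_+\ge1$, then $\max S-z\ge4g_+-1\ge3g_+$, so the largest member has excess at least $(3g_+)^p-1\ge g_+\mu$. Likewise, if $g_-\ge1$, the smallest member lies below $z$ and has excess at least $g_-\mu$. This proves the first bound.

Now let $z$ be arbitrary. At most one odd value is at distance less than $1$ from $z$. Hence the negative excesses sum to at least $-2$. Since $\mu\ge2$, this settles $g=0$.

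If $g\ge2$, then $\max S-\min S\ge4g-2$. By convexity, the excesses of a largest and a smallest member sum to at least $2(2g-1)^p-2$. The total excess is therefore at least
\[
2(2g-1)^p-4\;\ge\;\frac{4g-2}{3}\,3^p-4\;=\;(g-1)3^p+\frac{g+1}{3}\,3^p-4\;\ge\;(g-1)3^p-1\;\ge\;(g-1)\mu .
\]

For $g=1$ we need a nonnegative total, and we may assume that some excess is negative. The maps $a\mapsto\pm a+4i$ preserve the hypotheses, so we may assume that it occurs at the value $1$. Let $\theta=|z-1|<1$, and let $r\in\{1,2\}$ be the multiplicity of $1$ in $S$. We have to make up a deficit of $r(1-\theta^p)\le2$.

A nonzero multiple of $4$ has excess at least $(3-\theta)^p\ge2$, so one such member suffices. An odd member other than $1$ has excess at least $(2-\theta)^p-1\ge1-\theta^p$ by convexity, so $r$ such members suffice. Suppose that neither case applies. Since $g=1$, there is a member $a$ with $|a|\ge3$. It must be odd, it must be the only odd member other than $1$, and $r=2$. The two copies of $1$ have the same color, so $S$ has at least two members of the other color. At least one of these equals $0$. The excesses of $0$ and $a$ sum to
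\[
|z|^p+|a-z|^p-1\;\ge\;2(3/2)^p-1\;\ge\;2 . \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Completeness.} Let $M$ be a matching of size $\nu$. Open a center at every hub and at every midpoint of the $3\nu$ columns of the triples in $M$. These are $k$ centers. Each open midpoint takes the two ports of its gap, which form a balanced cluster. Every other point goes to the hub of its cell. So far the cost is exactly $P$.

A column hub has lost both of its ports or neither, so its cluster is balanced. On the rail of an element $u$, one cluster has surplus $b(u)$. The cluster at the foot of the chosen column has lost a lower port, so it has surplus $-b(u)$. On the rail of a triple in $M$, three clusters have lost an upper port and have surpluses $2,-1,-1$. All other clusters are balanced.

Along each rail, the surpluses thus sum to zero and all prefix sums lie in $[-2,2]$. For each two consecutive hubs of a rail, let $\sigma$ be the prefix sum up to the first of them. If $\sigma>0$, reassign $\sigma$ red points located at the first hub to the second. If $\sigma<0$, reassign $-\sigma$ red points located at the second hub to the first. No hub gives away more than $4\le W$ points, and all clusters become balanced. Each reassigned point pays $1$, and there are at most $2\cdot6\nu mD\le2P/\nu$ of them. The total cost is at most $\tau$.

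\medskip\noindent
\emph{Soundness.} Suppose that every matching has size at most $(1-\delta)\nu$. Consider a fair clustering with at most $(1+\gamma)k$ clusters and cost $\Phi$. We show that
\begin{equation}\label{eq:goal}
\Phi\;\ge\;(1-1/\nu)^p\,(1+\delta\mu/96)\,P .
\end{equation}
Since $\gamma<\delta/96$, the right side exceeds $(1+\gamma\mu)\tau$ for large $\nu$, which gives case (ii). Inequality~\eqref{eq:goal} is clear if $\Phi>3^pP=(1+\mu)P$, so assume $\Phi\le3^pP$.

\smallskip\noindent
\emph{Step 1: clusters are local.} Every point is within distance $3P^{1/p}$ of its center. For large $\nu$ we have $6^pP\le24\cdot6^p\nu^3D<D^p$, so every cluster has diameter less than $D$. Any two rails are at distance at least $D$. The same holds for any two columns, and for a column and a rail that it does not join. Hence a cluster either lies on one rail, or meets exactly one column and lies on that column and its two rails. In the second case we say that it \emph{crosses} a gap of that column if it has points both above and below the height of the gap's midpoint.

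It follows that the heights of every cluster $S$ satisfy the hypotheses of Proposition~\ref{prop:line}. There, $\pi(S)$ is the number of port points in $S$, and $g(S)$ is the number of gaps that $S$ crosses.

\smallskip\noindent
\emph{Step 2: many gaps are crossed.} Let $F\subseteq E$ consist of the edges in whose column every gap is crossed by some cluster. Cut each other column at the midpoint of one uncrossed gap, and attach each of its two parts to the rail at its end. This divides $A$ into pieces, one for each component of $(V,F)$.

By Step 1, every piece is a union of clusters, so its surplus is zero. Every piece is also a union of cells, so its surplus is the total supply of its component. Proposition~\ref{prop:graph} now gives
\begin{equation}\label{eq:crossed}
\sum_S g(S)\;\ge\;L|F|\;\ge\;(3+\delta/2)\,\nu L .
\end{equation}

\smallskip\noindent
\emph{Step 3: every hub uses up a center.} Among the at least $W$ points on a hub, one pays at most $3^pP/W\le\nu^{-p}$. Its center is within distance $1/\nu$ of the hub. Choose one such center for each hub and call it \emph{pinned}. Hubs are at distance at least $1>2/\nu$ from each other, so the $h$ pinned centers are distinct. By~\eqref{eq:sizes}, the number $f$ of other centers satisfies
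\begin{equation}\label{eq:free}
f\;\le\;3\nu L+\gamma k\;\le\;(3+\delta/4)\,\nu L .
\end{equation}
Move every pinned center onto its hub, keep the partition, and call the new cost $\Phi'$. An input point either lies on that hub or is at some distance $x\ge1$ from it. In the second case, its distance to the old center was at least $x-1/\nu\ge(1-1/\nu)x$. Hence $\Phi\ge(1-1/\nu)^p\,\Phi'$.

\smallskip\noindent
\emph{Step 4: summation.} An $\ell_q$ distance is at least the difference in height. Apply the first bound of Proposition~\ref{prop:line} to the clusters with pinned centers and the second bound to the others. With \eqref{eq:crossed}, \eqref{eq:free} and~\eqref{eq:sizes}, we obtain
\[
\Phi'\;\ge\;P+\mu\Big(\sum_S g(S)-f\Big)\;\ge\;P+\frac{\mu\delta\nu L}{4}\;\ge\;\Big(1+\frac{\delta\mu}{96}\Big)P .
\]
This proves~\eqref{eq:goal}.
\end{proof}

\begin{remark}
The assumption $p>1$ is used only for Step 1. It makes a single jump of length $D$ more expensive than the whole solution, although the columns are much longer than $D$. The third dimension is used only to keep the two families of rails apart.
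\end{remark}

\begin{corollary}\label{cor:reduction}
Assume $\mathrm{P}\neq\mathrm{NP}$, and fix $1<p<\infty$ and $1\le q\le\infty$. For fair $(k,p,q)$-clustering with two colors in $\mathbb{R}^3$, the following hold.
\begin{enumerate}
\item There is no PTAS.
\item Let $\varepsilon>0$ and $p>3\ln(1/\gamma)/\varepsilon$. No polynomial time algorithm achieves ratio $\alpha+2-\varepsilon$ for every $\alpha>1$ when given access to an $\alpha$-approximation for the unconstrained problem in $\mathbb{R}^3$.
\end{enumerate}
\end{corollary}

\begin{proof}
Theorem~\ref{thm:main} excludes the ratio $(1+\gamma(3^p-1))^{1/p}$. This number is larger than $1$, and it is at least $3\gamma^{1/p}\ge3-3\ln(1/\gamma)/p$. In the second statement it therefore exceeds $3-\varepsilon$. By Fact~\ref{fact:ptas}, we can supply a polynomial time subroutine with $\alpha$ so close to $1$ that $\alpha+2-\varepsilon$ is below the excluded ratio.
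\end{proof}

\section{Multiple Colors and Bicriteria Algorithms}

Call a clustering \emph{$\lambda$-fair} if, in each cluster, the numbers of points of any two colors differ by at most $\lambda$. The next theorem gives hardness $3(\gamma/3)^{1/p}=3-O(1/p)$ for algorithms that return such clusterings. It applies whether or not centers must be input points.

\begin{theorem}\label{thm:robust}
Fix $1<p<\infty$, $1\le q\le\infty$, and integers $\ell\ge2$ and $\lambda\ge0$. Given a balanced $\ell$-colored multiset $A'\subset\mathbb{Z}^3$, an integer $k$ and a rational $\tau'>0$, it is NP-hard to distinguish between two cases:
\begin{enumerate}
\item[(i)] $A'$ has a fair $k$-clustering of cost at most $\tau'$ whose centers are input points;
\item[(ii)] every $\lambda$-fair clustering of $A'$ with at most $(1+\gamma)k$ clusters costs more than $\frac{\gamma}{3}\,3^p\,\tau'$.
\end{enumerate}
Here we assume that $p$ is large enough that $\gamma3^p\ge3$.
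\end{theorem}

\begin{proof}
Start from the instance $(A,k,\tau)$ above. Let $G=3mL$ be the number of gaps, and let $\Delta$ be the $\ell_1$ diameter of the bounding box of $A$. Put $B=2k\lambda+2G$ and $U=\nu B\Delta^{\lceil p\rceil}$.

Replace each red point by $U$ points of every odd color in $[\ell]$, and each blue point by $U$ points of every even color. On each midpoint, add one \emph{marker} point of every color. This is $A'$. Let $\tau'=(1+1/\nu)\lceil\ell/2\rceil U\tau$.

If there is a matching of size $\nu$, copy the clustering from the completeness proof and add all markers to one cluster. The result is fair, and its centers are input points. Its cost is at most $\lceil\ell/2\rceil U\tau+\ell G\Delta^p\le\tau'$.

Otherwise we are in case (ii) of Theorem~\ref{thm:main}, so every fair clustering of $A$ with at most $(1+\gamma)k$ clusters costs more than $\gamma3^p\tau$. Take a $\lambda$-fair clustering of $A'$ with at most this many clusters. Projecting the centers onto the bounding box increases no distance, so we assume that they lie in it.

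Fix $i\le\lfloor\ell/2\rfloor$, and keep only the points of colors $2i-1$ and $2i$ that are not markers. They form $U$ copies of $A$. The absolute surpluses of the clusters sum to at most $B$. Remove the surplus points from each cluster. Together they are balanced, so adding all of them to one cluster gives a fair clustering. The cost grows by at most $B\Delta^p\le U/\nu$.

Pair up the two colors within each cluster. The pairs form a $U$-regular bipartite multigraph on the red and blue points of $A$. By K\H{o}nig's theorem, it splits into $U$ perfect matchings. Each matching, with every pair kept at its center, is a fair clustering of $A$ and costs more than $\gamma3^p\tau$. Hence colors $2i-1$ and $2i$ originally paid more than $(\gamma3^p-1/\nu)\,U\tau$.

Sum over $i$ and use $\lfloor\ell/2\rfloor\ge\lceil\ell/2\rceil/2$. The total cost exceeds
\[
\frac{\gamma3^p-1/\nu}{2(1+1/\nu)}\,\tau',
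\]
which is larger than $\frac{\gamma}{3}3^p\tau'$ for large $\nu$.
\end{proof}

\section{A Matching Upper Bound up to the Constant $\gamma$}

Finally, we show that the term of order $1/p$ in the lower bound cannot be removed for a fixed number of colors. The algorithm is that of~\cite{BFLS20}. Our only addition to their analysis is that the clustered color does not pay for a matching.

\begin{theorem}\label{thm:upper}
Let $1\le p<\infty$. Given an $\alpha$-approximation for unconstrained $(k,p,q)$-clustering, the algorithm of~\cite{BFLS20} for $\ell$ colors has approximation ratio at most
\[
\left(\frac{\alpha^p+(\ell-1)(\alpha+2)^p}{\ell}\right)^{1/p}.
\]
\end{theorem}

\begin{proof}
For each color $i$, the algorithm clusters the points of color $i$. It matches every other color to color $i$, minimizing the $p$-norm of the matched distances, and puts each point in the cluster of its partner. It returns the cheapest of these $\ell$ fair clusterings.

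Let $o_i$ be the $p$-norm of the distances paid by color $i$ in an optimal fair clustering, so that $\mathrm{OPT}^p=\sum_io_i^p$. In the $i$-th solution, the distances of color $i$ have $p$-norm at most $\alpha o_i$. Pairing colors $i$ and $j$ inside the optimal clusters gives a matching of $p$-norm at most $o_i+o_j$. So the distances of a color $j\ne i$ have $p$-norm at most $(\alpha+1)o_i+o_j$. By convexity,
\[
\big((\alpha+1)o_i+o_j\big)^p\;\le\;(\alpha+2)^{p-1}\big((\alpha+1)o_i^p+o_j^p\big).
\]
The costs of the $\ell$ solutions therefore sum to at most $\big(\alpha^p+(\ell-1)(\alpha+2)^p\big)\mathrm{OPT}^p$. The cheapest one costs at most the average.
\end{proof}

For two colors in $\mathbb{R}^3$, Fact~\ref{fact:ptas} gives $\rho^{\,p}\le(1+3^p)/2\le\frac23\cdot3^p$. Together with Theorem~\ref{thm:main}, and assuming $\mathrm{P}\ne\mathrm{NP}$,
\[
3\,\gamma^{1/p}\;\le\;\rho\;\le\;3\,(2/3)^{1/p},
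\]
so $\rho=3-\Theta(1/p)$.

\section{Conclusion and Future Work}

Unless $\mathrm{P}=\mathrm{NP}$, fairness costs a constant factor in approximability for every fixed finite $p>1$, already with two colors in three dimensions. As $p$ grows, this cost converges to the guarantee of the reduction in~\cite{BFLS20}.

Three questions remain. First, what is the exact threshold for two colors and a given $p$? For $p=q=2$, the algorithm of~\cite{CMSD26} already improves on Theorem~\ref{thm:upper}. Second, what happens in the plane, where our rails would intersect? Third, our lower bound concerns $\alpha$ close to $1$, and it does not show that ratios above $3$ are ever necessary. In particular, it leaves open whether the ratio $4$ that~\cite{BFLS20} obtain for fair $k$-center with many colors can be improved.

\end{document}
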